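# From One Label to Linearly Many: The Label Complexity of Relational Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational pooling (RP) makes a graph neural network complete by giving identifiers to all $n$ nodes. The $k,l$-WL framework labels only $l$ nodes, and each further label is known to increase expressivity. We ask how many labels are needed to tell apart all $n$-node graphs of a given class. For every base dimension $k$ and a broad family of classes, including planar graphs and graphs of treewidth at most $t$ for $t\ge3$, we prove a dichotomy: either one label suffices or $\Theta(n)$ are necessary. With a message passing base the answer is $\Theta(n)$, already on planar graphs of maximum degree three. Treewidth two escapes the dichotomy. On series-parallel graphs of maximum degree three, we prove that $\Theta(n^{\log_63})$ labels are necessary and sufficient. The upper bound treats the number of labels as a polynomial degree and bounds the order to which a short linear combination of graphs can vanish.

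## 1 Introduction

Message passing neural networks (MPNNs) are the standard tool for learning on graphs, and their distinguishing power is bounded by the Weisfeiler-Lehman test 1-WL (Xu et al., 2019; Morris et al., 2019). Relational pooling removes this limit by averaging over all $n!$ assignments of identifiers (Murphy et al., 2019). Subgraph GNNs keep the cost polynomial by labeling only a few nodes at a time.

Zhou, Wang and Zhang (2023) connect the two through $k,l$-WL, which runs $k$-WL on every copy of the graph with $l$ labeled nodes and pools the results. They prove that the hierarchy is strict in both parameters. Strictness does not tell us where between $l=1$ and $l=n$ the model becomes complete on the graphs we care about. For sparse graphs such as molecules, a few labels might seem enough: one suffices for outerplanar graphs, and three for 3-connected planar graphs.

We show that the number grows polynomially just beyond these classes, and we determine its order.

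| Graph class | Labels needed by an MPNN | Source |
|---|---|---|
| Forests | $0$ | classical |
| Outerplanar | $1$ | Coste et al. (2026) |
| 3-connected planar | $\le3$ | Kiefer et al. (2019) |
| Treewidth $\le2$, degree $\le3$ | $\Theta(n^{\log_63})$ | Theorem 5.3 |
| Planar, or treewidth $\le t$ with $t\ge3$, even with degree $\le3$ | $\Theta(n)$ | Theorem 5.2 |

The paper is organized around three contributions.

1. Section 4 defines label complexity and recasts it as a question about degree.
2. Section 5.1 proves that, for every base dimension, there is a gap between one label and polynomially or linearly many.
3. Section 5.2 determines the exponent $\log_63\approx0.613$ for series-parallel graphs of maximum degree three. Its upper bound is the main technical result.

All proofs are in Appendix A.

## 2 Related Work

**Relational pooling and subgraph GNNs.** Qian et al. (2022) and Zhou et al. (2023) separate the levels of the label hierarchy using the graphs of Cai, Fürer and Immerman (1992). Raßmann et al. (2024) compare reusable and non-reusable variables in counting logic. These works compare models on arbitrary graphs, whereas we fix a class and let the number of labels grow. Nerem et al. (2026) bound a different resource, the number of trials needed with random colors. Our lower bounds borrow an idea from Zhou et al., who hide parity bits behind branches that $k$-WL cannot distinguish.

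**Completeness on sparse classes.** Kiefer et al. (2019) show that three suitable labels make 1-WL discrete on a 3-connected planar graph. Coste et al. (2026) show that 1-WL distinguishes connected rooted outerplanar graphs. García et al. (2026) prove that 2-FWL, which is 3-WL in our numbering, identifies all planar graphs.

**Polynomial methods.** The link between low degree and distributions with equal marginals is standard (Bogdanov et al., 2016). Our upper bound is in the spirit of formula-size measures (Khrapchenko, 1971) and uses formula balancing (Spira, 1971).

## 3 Preliminary

Graphs are finite and simple. They may carry node features, which isomorphisms must preserve. Membership in a class depends only on the underlying graph. A graph is *subcubic* if its maximum degree is at most three. It is *series-parallel* if it has no $K_4$ minor, or equivalently has treewidth at most two.

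Let $c_k(G)$ be the stable $k$-WL color of $G$. As in Zhou et al., 1-WL and 2-WL are equally powerful. For $k\ge2$, we have $c_k(G)=c_k(H)$ exactly when Duplicator wins the bijective $k$-pebble game (Cai et al., 1992; Hella, 1996).

For $\mathbf v\in V^l$, the graph $G^{\mathbf v}$ is $G$ with the extra label $i$ on node $\mathbf v_i$. The $k,l$-WL color is
$$c_{k,l}(G)=\{\!\{c_k(G^{\mathbf v})\mid \mathbf v\in V^l\}\!\}.$$

Throughout, $\alpha=\log_63$ and $\beta=\log_62$. Thus $\alpha+\beta=1$ and $2^\alpha=3^\beta$.

## 4 Label Complexity: A Quantitative View

### 4.1 Counting labels

The *label complexity* $\ell_k(\mathcal C,n)$ is the least $l$ for which $k,l$-WL distinguishes all non-isomorphic graphs in $\mathcal C$ with at most $n$ nodes. Full relational pooling gives $\ell_k(\mathcal C,n)\le n$.

### 4.2 Labels as a degree

A real function on nonempty graphs has *degree at most $d$* if, for some function $\varphi$,
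$$f(G)=\sum_{\mathbf v\in V^d}\varphi\big(c_1(G^{\mathbf v})\big).$$
These functions form a vector space that contains the constants and grows with $d$. Concatenating label tuples shows that $\deg fg\le\deg f+\deg g$. If such an $f$ separates two graphs, so does $1,d$-WL. Every invariant of $n$-node graphs has degree at most $n$.

For lower bounds, we hide bits in small branches so that each label reads at most one bit. For upper bounds, we construct separating functions of low degree.

## 5 The Label Complexity of $k,l$-WL

### 5.1 One label or linearly many

**Theorem 5.1.** *Fix $k\ge1$. Let $\mathcal C$ contain $K_2$ and be closed under taking subgraphs and gluing two graphs at a node.*

1. *Either $\ell_k(\mathcal C,n)\le1$ for all $n$, or $\ell_k(\mathcal C,n)=\Omega(\sqrt n)$.*
2. *Suppose $\mathcal C$ also contains $K_4$ and is closed under gluing along an edge. Then either $\ell_k(\mathcal C,n)\le1$ for all $n$, or $\ell_k(\mathcal C,n)=\Theta(n)$.*

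Part 2 covers planar graphs, treewidth at most $t$ for $t\ge3$, and $K_h$-minor-free graphs for $h\ge5$. For an MPNN base, the linear alternative always holds.

**Theorem 5.2.** *For every $l$, there are two non-isomorphic connected featureless graphs on $36l+19$ nodes that $1,l$-WL does not distinguish. Both are planar, subcubic and of treewidth at most three.*

### 5.2 Series-parallel graphs: an intermediate exponent

**Theorem 5.3.** *For the class $\mathcal S$ of subcubic series-parallel graphs,*
$$\ell_1(\mathcal S,n)=\Theta\big(n^{\log_63}\big).$$
*The upper bound allows arbitrary node features. The lower bound holds for connected featureless graphs.*

A subdivided $K_4$ can add one hidden bit to a parity at constant cost in size. Without $K_4$, our construction must duplicate subgraphs, and it uses six copies to encode the parity of three bits. The upper bound shows that no pair of graphs in $\mathcal S$ improves on this by more than a constant factor.

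### 5.3 Consequences for $k,l$-GNNs

On planar graphs, a complete $l$-IDMPNN pools over $n^l=2^{\Theta(n\log n)}$ labeled graphs. This has the same order in the exponent as full RP. By García et al. (2026), 3-WL needs no labels on this class, so one WL dimension is worth linearly many labels there.

The lower bounds also apply to any policy that selects labeled graphs by their colors, such as a constraint on the distances between labels. They do not address models that pass messages between labeled copies.

## 6 Conclusions

Each label strictly increases expressivity. Yet on the classes of Theorem 5.1, a model that is incomplete with one label stays incomplete with any constant number. For message passing on subcubic graphs, the order of the label complexity is now known at every treewidth.

For series-parallel graphs of unbounded degree we prove only the lower bound $\Omega(n^{\log_63})$. Our upper bound handles unordered pairs of branches, and larger degrees produce larger multisets.

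## A Proof

### A.1 Notations

**Pieces.** A *ported graph* is a connected graph with one port or an ordered pair of ports. Ports are nodes marked by features, and two ports may coincide. The *reversal* $\bar P$ exchanges the two ports, and $\bar P=P$ if there is only one. We write $P^0=P$ and $P^1=\bar P$.

Let $P^\circ$ be the multigraph obtained by adding a new node with one edge to each port. We call $P$ a *piece* if $P^\circ$ is subcubic and has no $K_4$ minor.

**What 1-WL sees.** The color $c_1(G)$ determines the *quotient* of the stable partition: class sizes, features, and numbers of neighbors between classes. Conversely, the quotient of any equitable partition refining the features determines $c_1(G)$. Call a union of stable classes *visible*, and call a node *fixed* if it forms a class alone. Labeled nodes and ports are fixed.

**Lemma A.1.** *Obtain $G'$ by restricting $G$ to a visible set and deleting some edges between fixed nodes. The quotient of $G$ determines:*

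1. *$c_1(G')$, also after recoloring classes or adding a node adjacent to fixed nodes;*
2. *the component of any fixed node in $G'$, which is visible;*
3. *for fixed $s,t$ in one component of $G'$, the ordered list of nodes that lie on every $s$–$t$ path, all of which are fixed.*

*Proof.* The partition remains equitable under these operations, which gives 1. By induction on the distance, the nodes at a given distance from a fixed node form a visible set computable from the quotient. This gives 2.

Suppose $z$ lies on every $s$–$t$ path. A node with the same distances to $s$ and $t$ occupies the position of $z$ on some shortest path, so it equals $z$. Hence $z$ is fixed. Part 2 tests which fixed nodes separate $s$ from $t$. ∎

### A.2 Lower bounds

A *hidden pair* for $k$ consists of connected rooted graphs $R_0\not\cong R_1$ that have the same $k$-WL color when their roots are marked.

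For $k=1$ there is a seven-node hidden pair. In $R_0$, the root is adjacent to one node of each of two triangles. In $R_1$, it is adjacent to two opposite nodes of a hexagon. The partitions by distance from the root are equitable and have the same quotient.

Fix a graph in which some nodes are designated as *slots*. For a bit vector $x$, obtain $G_x$ by joining each slot $i$ by an edge to the root of its own copy of $R_{x_i}$.

**Lemma A.2.** *Let $\mathcal D^0,\mathcal D^1$ be distributions on bit vectors with equal marginals on every set of at most $l$ slots. Suppose $G_x\cong H_b$ for all $x$ in the support of $\mathcal D^b$. Then $c_{k,l}(H_0)=c_{k,l}(H_1)$.*

*Proof.* Identify the node sets of $R_0$ and $R_1$, so that all $G_x$ share a node set. Fix an $l$-tuple $\mathbf v$.

Changing the bit of a copy that contains no label preserves $c_k(G_x^{\mathbf v})$. Indeed, Duplicator can use her winning strategy inside that copy and the identity outside. Her bijections preserve the root, so they respect the attaching edge.

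Thus $c_k(G_x^{\mathbf v})$ depends on at most $l$ bits. Summing over $\mathbf v$, the multiplicity of each color has the same expectation under both distributions. This multiplicity is constant on each support. ∎

We use the following *amplification* step. Suppose two distributions agree on all sets of fewer than $L$ slots. Given $b$, draw bits $y_1,y_2,\dots$ so that any $\kappa-1$ of them have a law independent of $b$. Fill disjoint copies of the slots independently, using distribution $y_i$ for copy $i$. The two resulting distributions agree on all sets of fewer than $\kappa L$ slots, because such a set has $L$ or more slots in at most $\kappa-1$ copies.

All sums of bits below are modulo two.

**Proof of Theorems 5.1 and 5.2.** Suppose $\mathcal C$ contains no hidden pair. If $c_k(G^v)=c_k(H^u)$, the rooted components of $v$ and $u$ are $k$-WL equivalent, and hence isomorphic. Counting nodes by the type of their component shows that one label suffices. So assume that a hidden pair exists.

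*Square-root bound.* Set $A_0^{(b)}=R_b$. Take a complete binary tree of depth two. Use fresh features to mark its levels and the first and second leaf of each sibling pair. Join its four leaves to the roots of $A_j^{(y_1)},\dots,A_j^{(y_4)}$, where
$$y_1+y_2=y_3+y_4=b,\qquad y_1\ne y_3.$$
The two solutions give isomorphic graphs, which we call $A_{j+1}^{(b)}$. By induction, different values of $b$ give non-isomorphic graphs. Each $y_i$ is uniform in a random solution. Amplification and Lemma A.2 give graphs of size $O(4^j)$ that need at least $2^j$ labels.

*Linear bound.* Let $Y_0$ consist of two adjacent ports, which are slots carrying $R_0$ and $R_1$. For a two-port graph $P$ and a bit $y$, construct $\Psi(y,P)$ as follows.

- Take new nodes $a,a',e,e'$, with ports $(a,a')$.
- Join $e$ and $e'$ to the first and second port of $P$.
- Connect each of $a,a'$ to each of $e,e'$ by a path of length two whose middle node is a slot.
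- Put $R_y$ on the paths $ae,a'e'$, and $R_{y+1}$ on the paths $ae',a'e$.

Exchanging $e,e'$ and exchanging $a,a'$ give, respectively,
$$\Psi(y,P)\cong\Psi(y+1,\bar P),\qquad \overline{\Psi(y,P)}\cong\Psi(y+1,P).$$
Put $Y_{j+1}=\Psi(0,Y_j)$. Then $\Psi(y,Y_j^{y'})\cong Y_{j+1}^{y+y'}$.

An isomorphism $\Psi(0,P)\to\Psi(0,P')$ fixes $a$. It also fixes the two neighboring slots, since their unique incident bridges lead to non-isomorphic branches. It therefore fixes $e,e'$ and induces $P\cong P'$. As $Y_0\not\cong\bar Y_0$, we obtain $Y_l\not\cong\bar Y_l$.

Choose the orientation of $Y_0$ and the $l$ later bits uniformly subject to having sum $b$. The result is always isomorphic to $Y_l^b$. Any $l$ slots reveal at most $l$ of these $l+1$ bits, so Lemma A.2 applies. The graphs have size $O(l)$. They are built from subdivisions of $K_4$ and the hidden pair by gluing and deleting edges, so they lie in $\mathcal C$. This proves Theorem 5.1.

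With the seven-node pair, $Y_l$ has $36l+16$ nodes and no leaves. Replace the port features by pendant paths of lengths one and two. This proves Theorem 5.2. ∎

**Proof of the lower bound in Theorem 5.3.** We use two operations on two-port pieces.

- $P\parallel P'$ has two new ports. The first is adjacent to the first ports of $P,P'$, and the second to their second ports.
- $[P]$, for $P$ with distinct ports, has new nodes $r,z$. The node $r$ is adjacent to $z$ and to both ports of $P$. The node $z$ serves as both new ports.

Both operations produce pieces. The type of $P\parallel P'$ is equivalent to the unordered pair $\{P,P'\}$. The type of $[P]$ is equivalent to $\{P,\bar P\}$ and is unchanged by reversal.

Start with $X_0=Y_0$, using the seven-node pair. Given $X=X_j$, define
$$\Phi(y)=\big(X^{y_1}\parallel[X^{y_2}\parallel X^{y_3}]\big)\parallel\big(X^{y_4}\parallel[X^{y_5}\parallel X^{y_6}]\big),$$
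and put $X_{j+1}=\Phi(0,0,0,1,0,1)$. By the symmetries just listed, $\Phi(y)\cong X_{j+1}^b$ whenever
$$y_1+y_2+y_3=y_4+y_5+y_6=b,\qquad y_1\ne y_4.\tag{1}$$

In $X_{j+1}$, the piece $[X\parallel X]$ is paired with $X$. In the reversal it is paired with $\bar X$. Bracketed pieces are recognized by their coinciding ports, and $X\not\cong\bar X$ implies $[X\parallel X]\not\cong[X\parallel\bar X]$. By induction, $X_j\not\cong\bar X_j$.

Flipping $y_1,y_4$ exchanges the solutions of (1) for the two values of $b$. So does flipping one of $y_2,y_3$ together with one of $y_5,y_6$. Any two coordinates are avoided by one of these flips. Hence amplification applies with $\kappa=3$, and distinguishing $X_j$ from $\bar X_j$ requires $3^j$ labels.

Finally, $|X_0|=16$ and $|X_{j+1}|=6|X_j|+14$. After we mark the ports by pendant paths, the graphs have at most $19\cdot6^j$ nodes. ∎

### A.3 A measure for linear combinations

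Separating two graphs leads to linear combinations of several of their parts. We therefore prove a bound for all such combinations.

A *system* is a set $S$ with an involution $a\mapsto\bar a$ and spaces $F_0\subseteq F_1\subseteq\cdots$ of real functions on $S$. Each $F_d$ contains the constants and is invariant under the involution. Its members are said to have degree at most $d$. Extend functions linearly to finite formal combinations $\Delta$, and say that $f$ *detects* $\Delta$ if $f(\Delta)\ne0$.

Write $a^\pm=(a\pm\bar a)/2$. Choosing one representative per orbit, the $a^+$ form the *even basis* and the nonzero $a^-$ form the *odd basis*. The *length* of an even or odd combination is the number of basis vectors it uses. Define
$$w^+(q)=\begin{cases}q-1&q\le4,\\ q&q\ge5,\end{cases}\qquad
w^-(q)=\begin{cases}q-\frac12&q\le2,\\ q+\frac12&q\ge3.\end{cases}$$
Both increase by at least one at each step.

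**Definition.** A system has *mass at most $\mu$* if every nonzero combination of sign $\varepsilon\in\{+,-\}$ and length $q$ is detected in degree at most $w^\varepsilon(q)^\beta\mu^\alpha$.

In such a system, say that a function has *weight $u$* if its degree is at most $u^\beta\mu^\alpha$. Linear duality, followed by taking even or odd parts, gives the first of two tools.

- **Interpolation.** Any values on $p$ basis vectors of sign $\varepsilon$ are attained by a function of that sign and of weight $w^\varepsilon(p)$.
- **Row argument.** Let a matrix have rows and columns indexed by basis vectors of signs $\varepsilon$ and $\delta$. Suppose it has $p$ nonzero rows, one of which has $h$ nonzero entries. Interpolate a function $f$ that selects this row, and then detect the row by a function $g$. The bilinear form is nonzero at $(f,g)$, and the weights are $w^\varepsilon(p)$ and $w^\delta(h)$.

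We always choose a sparsest nonzero row, so the matrix has at least $ph$ nonzero entries.

The *product* $S\times S'$ has the diagonal involution. Its space $F_d$ is spanned by the functions $f(a)g(b)$ with $\deg f+\deg g\le d$.

**Lemma A.3.** *A product of systems of masses at most $\mu$ and $\mu'$ has mass at most $\mu+\mu'$.*

*Proof.* The definition of $w^\pm$ gives
$$w^+(p)+w^+(h)\le w^+(ph),$$
$$w^-(p)+w^-(h)\le w^+(2ph),$$
$$w^+(p)+w^-(h)\le w^-(ph).$$

An even combination of length $q$ is a sum of $q$ multiples of tensors $a^+\otimes b^++a^-\otimes b^-$. Its even-even block has at most $q$ nonzero entries. If that block is nonzero, use the row argument and the first inequality. Otherwise, each term cancels there against another term over the same pair of orbits. The odd-odd block is then nonzero and has at most $q/2$ entries, so the second inequality applies.

An odd combination is a sum of $q$ multiples of tensors $a^+\otimes b^-+a^-\otimes b^+$. One of its two blocks is nonzero and has at most $q$ entries. Use the third inequality.

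In each case the two weights satisfy $u+u'\le w^\varepsilon(q)$. Hölder's inequality gives
$$u^\beta\mu^\alpha+u'^\beta\mu'^\alpha\le w^\varepsilon(q)^\beta(\mu+\mu')^\alpha.\qquad∎$$

Let $S^{(2)}$ be the system of unordered pairs, with repetition allowed and the involution acting on both members. Its space $F_d$ is spanned by $f(a)g(b)+f(b)g(a)$ with $\deg f+\deg g\le d$. The next lemma is where the value of $\alpha$ matters.

**Lemma A.4.** *If $S$ has mass at most $\mu$, then $S^{(2)}$ has mass at most $2\mu$.*

*Proof.* View a combination of sign $\varepsilon$ and length $q$ as a symmetric bilinear form $Q$ on functions. Put $w=w^\varepsilon(q)$. An even combination of length one is detected by a constant, so exclude that case.

Since $2^\alpha=3^\beta$, it suffices to find $f,g$ with $Q(f,g)\ne0$ whose weights satisfy
$$u^\beta+u'^\beta\le(3w)^\beta.$$
Each of the following conditions implies this inequality:

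- **(A)** $u'=0$ and $u\le3w$;
- **(B)** $u+u'\le w$;
- **(C)** $u'\le1$, $u+u'\le w+1$ and $w\ge5.5$.

For (B), use concavity. For (C), concavity bounds the left side by $w^\beta+1$, and $(3^\beta-1)\,5.5^\beta>0.529\cdot1.93>1$.

We also need the following fact:
$$p,h\ge3\ \text{ and }\ ph\le2q\quad\Longrightarrow\quad q\ge5\ \text{ and }\ p+w^+(h)\le q.\tag{2}$$
If $(p-2)(h-2)\ge4$, it follows from $p+h\le ph/2$. The remaining pairs $(3,3),(3,4),(3,5),(4,3),(5,3)$ are checked directly.

The linear part $Q(1,\cdot)$ has sign $\varepsilon$ and length at most $2q$. If it is nonzero, then (A) applies, since $w^\varepsilon(2q)\le3w^\varepsilon(q)$. Assume from now on that it vanishes.

*Case 1: $Q$ is even and its even-even block is nonzero.* This block is a quadratic form with at most $q$ monomials. Its rows sum to zero, so $2\le h\le p$ and $ph\le2q$.

If $h\ge3$, then (2) gives (B). If $h=2$ and $p<q$, then (B) holds as well.

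Suppose $h=2$ and $p=q$. The support is then a loopless 2-regular graph. The coefficients alternate in sign along its cycles, so the cycles are even. For $q\ge6$, condition (C) holds. For $q=4$, the form is a multiple of $(a^+-c^+)(b^+-d^+)$. A generic even function $f$ of weight $1$ is nonzero on both factors. Taking $g=f$ gives (B).

*Case 2: $Q$ is even and its even-even block vanishes.* As in Lemma A.3, the odd-odd block is nonzero and has $e\le q/2$ monomials.

If $e=1$, take $f=g$ to be a generic odd function of weight $1/2$. Then (B) holds.

If $e=2$, consider the space of odd functions of weight $3/2$. By interpolation, any two odd basis vectors are independent linear forms on it. By unique factorization, distinct quadratic monomials are not proportional on this space. Hence $Q(f,f)\ne0$ for some such $f$, and (B) holds because $w\ge3$.

If $e\ge3$, then $w\ge2e\ge6$ and $ph\le2e$. For $h=1$, the row argument gives weights at most $2e+1/2$ and $1/2$, so (C) holds. For $p\ge h\ge2$, their sum is at most $p+h+1\le e+3\le2e$, so (B) holds.

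*Case 3: $Q$ is odd.* It is a sum of $q$ multiples of terms $a^-b^++b^-a^+$. Index rows by odd vectors and columns by even vectors. Each term contributes at most two entries, and at most one per row. Rows sum to zero, so $2\le h\le q$ and $ph\le2q$.

If $h=2$ and $p<q$, then (B) holds.

If $h=2$ and $p=q$, there are exactly $2q$ entries. Each term therefore contributes two entries of its own, in transposed off-diagonal positions. Thus $q\ge3$, and there are $q$ nonzero columns with two entries each. For $q\in\{3,4\}$, the row argument on the transpose gives total weight $w^+(q)+w^-(2)=w$. For $q\ge5$, the row argument on the original matrix gives (C).

If $h\ge3$, then $w=q+1/2$. For $p\ge3$, fact (2) gives (B). For $p=1$, the total weight is at most $1/2+h\le w$. For $p=2$, at most two terms contribute to both rows, because only two orbits of pairs lie over a given pair of orbits. Hence $h\le q-1$, and the total weight is at most $3/2+h\le w$. ∎

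Four further operations are immediate from the definition.

- **Tags.** A finite system with all functions in $F_0$ has mass zero.
- **Closing.** The orbits of $S$, with the even functions and the trivial involution, form a system of no greater mass.
- **Disjoint union.** If functions are chosen independently on each summand, the mass is at most the largest mass of a summand.
- **Reduction.** Suppose an injection $S\to S'$ commutes with the involutions, and pulling functions back raises their degree by at most $c$. Then
$$\operatorname{mass}(S)^\alpha\le\operatorname{mass}(S')^\alpha+2c.\tag{3}$$
Here we use that every nonzero value of $w^\pm$ is at least $1/2$, while the case $w^+(1)=0$ is handled by constants.

### A.4 Pieces have linear mass

Let $\mathcal P_n$ be the system of isomorphism types of $n$-node pieces, with reversal and the degree of Section 4.2. Its mass is finite, since every function on it has degree at most $n$.

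The *spine* of a one-port piece is its port. The spine of a two-port piece is the sequence $b_1,\dots,b_j$ of nodes lying on every path between its ports. The *children* of a piece are the components left after deleting its spine.

**Lemma A.5.** *Every child is a piece, with ports given by its leaving edges. A one-port piece has at most two one-port children, or a single two-port child. In a two-port piece, every child either hangs by one edge from a spine node, or has one edge to each of two consecutive spine nodes. At most one child hangs from each spine node, and at most two lie between consecutive spine nodes.*

*Proof.* The one-port case follows from the degree bound.

In the two-port case, a child cannot touch nonconsecutive spine nodes, since it would bypass a spine node. Two edges at every spine node are used by a path through the piece, counting the port edges. This leaves at most one edge for a hanging child.

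Suppose a child $K$ lies between $b_i$ and $b_{i+1}$ and has two edges to $b_i$. The third edge at $b_i$ leads backward, so every route to $b_{i+1}$ inside the piece passes through $K$. No node of $K$ is on the spine. By Menger's theorem, there are two internally disjoint routes. A path in $K$ joins their interiors, and $P^\circ$ has another route through its added node. Together these form a subdivision of $K_4$, a contradiction. The same argument applies at $b_{i+1}$.

The degree bound limits the number of children. Finally, contracting the connected graph $P^\circ-K$ shows that $K$ is a piece. ∎

Taking children repeatedly gives a canonical tree of node sets, which we call *cells*. A two-port child of a two-port cell inherits its orientation. A two-port child of a one-port cell has two equally valid orientations.

**Lemma A.6.** *The mass of $\mathcal P_n$ is $O(n)$.*

*Proof.* Let $n\ge4$ and $P\in\mathcal P_n$. Let $C$ be the smallest cell with more than $n/2$ nodes. Let $Y$ be the smallest one-port cell containing $C$, if one exists, and let $r$ be its port.

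*Step 1: split $P$ into small parts.* If $Y$ exists, define the *top* $T=P-(Y\setminus\{r\})$, with $r$ freshly marked. We collect the other parts in a multiset $\mathcal B$ of tagged pieces.

If $C=Y$, then $\mathcal B$ consists of the children of $C$, tagged *middle*.

Otherwise $C$ has two ports. Put $Z=Y-r$ if $Y$ exists, and $Z=P$ if not. An orientation of $Z$ induces one on $C$. Let $b_1,\dots,b_j$ be the spine of $C$. Let $L_i$ and $R_i$ be the components of $C-b_i$ containing the first and second port, taken to be empty when that port is $b_i$.

Choose $i$ largest with $|L_i|<|C|/2$, and $i'$ smallest with $|R_{i'}|<|C|/2$. If $i'<i$, these two sets would cover $C$, which is impossible. If $i<j$, then $|L_{i+1}|\ge|C|/2$ forces $i'\le i+1$. Hence $i'\in\{i,i+1\}$. Now $\mathcal B$ consists of:

- the *frame*, obtained from $Z$ by contracting $C$ to a freshly marked node;
- the two-port pieces on $L_i\cup\{b_i\}$ and $R_{i'}\cup\{b_{i'}\}$, tagged *left side* and *right side*;
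- if $i\ne i'$, any children hanging from $b_i$ and $b_{i'}$, tagged *left branch* and *right branch*;
- the children between $b_i$ and $b_{i'}$, or the hanging child if $i=i'$, tagged *middle*.

Every part is a piece with at most $n/2+1$ nodes. Their total size is at most $n+2$.

The *shape* records which case applies, whether $b_i,b_{i'}$ are equal or adjacent, and each part's size, number of ports, and tag up to left and right. The shape and the tagged parts determine $P$.

*Step 2: bound the mass of the parts.* Reversing $Z$ reverses each part in $\mathcal B$ and exchanges left with right. Each orbit of tags occurs at most twice. For a fixed shape, $\mathcal B$ therefore lies in a product of systems of the forms
$$\mathcal P_m\times\mathrm{Tags}\qquad\text{and}\qquad(\mathcal P_m\times\mathrm{Tags})^{(2)}.$$

If $Y$ does not exist, map $P$ to $\mathcal B$. If it does, map $P$ to the pair consisting of $T$ and the reversal orbit of $\mathcal B$. In this second case, reversing $P$ affects only $T$.

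We obtain an injection, commuting with reversal, into a disjoint union over shapes. By Lemmas A.3 and A.4 and closing, the mass of each summand is at most the sum of $\operatorname{mass}(\mathcal P_m)$ over the sizes $m$ of its parts.

*Step 3: the map costs a constant number of labels.* A *presentation* chooses the orientation below $r$, where there is a choice, and an order for the parts. The pullback of a target function of degree $d$ is a linear combination of functions
$$P\longmapsto\sum_{\text{presentations}}\ \prod_a f_a(P_a),\qquad\sum_a\deg f_a\le d.\tag{4}$$
Here the $P_a$ are the parts, and the sum is restricted to one shape and one sequence of tags.

Such a presentation is specified by at most 20 labeled nodes: $r$ and its neighbor $r'$ outside $Y$, and the ports of $Z$, $C$ and the parts inside $C$. We show that 1-WL can test whether a tuple specifies a presentation.

The proper one-port cells are exactly the port-free sides of bridges of $P$. Indeed, such a side misses the spine of any cell that properly contains it, since otherwise two edges would leave it. It therefore lies in a child of that cell. Lemma A.1 can thus verify $Y$ from $r,r'$, or from the port if $Y=P$. It also finds the children of $Y$ from their labeled ports.

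If $C$ has two ports, start at $Z$, whose ports are fixed. By Lemma A.1, its spine is fixed and the child containing the labeled ports of $C$ is visible. The ports of that child are fixed, being the unique neighbors there of fixed spine nodes. Repeat until $C$ is reached, checking that every cell on the way has two ports. This descent uses no further labels.

All sets $L_i,R_i$ are now visible, so $i$ and $i'$ can be computed. The children that are parts carry labels, so their sizes can be checked. Every other child of $C$ lies in $L_i$ or $R_{i'}$ and has fewer than $n/2$ nodes. This verifies that $C$ is the required cell.

Expand each $f_a$ in (4) as a sum over label tuples in $P_a$, representing the contracted node by the first port of $C$. By Lemma A.1, the color of each labeled part is determined by the color of $P$ carrying all the labels. Hence (4) has degree at most $d+20$.

*Step 4: solve the recurrence.* Put $\rho(n)=(\operatorname{mass}(\mathcal P_n)/n)^\alpha$. By (3),
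$$\rho(n)\le(1+2/n)^\alpha\max_{m\le n/2+1}\rho(m)+40n^{-\alpha}.$$
The sizes decrease geometrically until they fall below four. Along any such sequence, both the product of the factors and the sum of the additive terms are bounded. Thus $\rho(n)=O(1)$. ∎

### A.5 The upper bound in Theorem 5.3

It remains to remove the ports without creating too many cases to separate.

**Opening a graph.** Let $K\in\mathcal S$ be connected, with $m\ge8$ nodes. Partition its edges into *classes*. Each bridge forms a class alone. Two other edges share a class if they lie on the same cycles, or equivalently form an edge cut.

Deleting a class leaves components called *beads*. A bridge leaves two one-port pieces. Any other class leaves two-port pieces arranged in a ring. The *width* of a class is the size of its largest bead.

An oriented edge determines an ordered list of the beads of its class, starting at its head. This list determines $K$. By Lemma A.1, labeling the two ends of the edge makes every bead visible and every port fixed.

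*Claim 1: some class has width at most $11m/12$.*

The graph $K$ has a node of degree at most two, so it can be regarded as a one-port piece. In any piece, delete the first port. If the piece has two ports and two edges lead from $b_1$ toward $b_2$, delete $b_2$ as well. By Lemma A.5 and the degree bound, at most three pieces remain. Each has at most two leaving edges and a connected complement.

Repeat inside a piece with more than $m/2$ nodes until there is none. The largest piece produced in the last step has between $(m/2-2)/3\ge m/12$ and $m/2$ nodes. Its leaving edges belong to one class, and each bead of this class lies on one side of the cut. The claim follows.

*Claim 2: for $\lambda\le11m/12$, at most 12 classes have width exactly $\lambda$.*

Let $E,E'$ be two such classes. The class $E'$ is a bridge or lies on a cycle avoiding $E$, so it lies in one bead $B$ of $E$. Similarly, $E$ lies in one bead $B'$ of $E'$.

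The bead $B'$ contains all other beads of $E$ and at least one node of $B$. Those other beads are therefore smaller than $\lambda$, so $B$ is the unique largest bead of $E$. The same holds for $B'$, and the complements of $B$ and $B'$ are disjoint. Each complement has $m-\lambda\ge m/12$ nodes. The claim follows.

**Separating two graphs.** Let $G,H\in\mathcal S$ be non-isomorphic, with at most $n$ nodes each. Choose $m$ so that some type of $m$-node component occurs with different multiplicities. If $m<8$, seven labels suffice to count it.

Otherwise, let $\mathcal K$ be the set of all $m$-node types whose multiplicities differ. Then $|\mathcal K|\le2n/m$. In one member, choose a class of width $\lambda\le11m/12$ and a list starting at a largest bead. Fix the sequence of bead sizes of this list.

By Claim 2, each member of $\mathcal K$ has at most $24m/\lambda$ lists with this size sequence. In total there are $q\le48n/\lambda$ such lists, and at least one.

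Suppose $q'\ge2$ distinct lists remain. Choose a position where they differ, and the least frequent piece at that position. Interpolate the even and odd parts of its indicator on the pieces occurring there. By Lemma A.6, this costs degree $O(q'^\beta\lambda^\alpha)$. The resulting function eliminates at least half of the lists and keeps at least one.

Repeat, and multiply the functions. The product $f$ equals one on exactly one list and zero on the others. The degrees form a geometric series, so its degree is
$$O(q^\beta\lambda^\alpha)=O(n^\beta\lambda^{\alpha-\beta})=O(n^\alpha),$$
where we used $\alpha>\beta$.

Finally, sum $f$ over all oriented edges whose list has the chosen size sequence. This costs two more labels. The resulting function is additive over components and is nonzero on exactly one member of $\mathcal K$. All other component types contribute equally to $G$ and $H$. It therefore separates the two graphs, and
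$$\ell_1(\mathcal S,n)=O\big(n^{\log_63}\big).\qquad∎$$
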